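\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Implicit iteration with errors]
{A short proof of the convergence theorems of Mukhamedov and Saburov
for an implicit iterative process with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the weak and strong
convergence theorems of Mukhamedov and Saburov. They concern an
implicit process with errors for finitely many asymptotically quasi
$I_j$-nonexpansive mappings $T_j$ and asymptotically
quasi-nonexpansive mappings $I_j$, all uniformly Lipschitzian and
with a common fixed point, in a uniformly convex Banach space. We
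keep their summability conditions and ask that the step sizes stay
away from $0$ and $1$. As in their work, weak convergence assumes the
Opial condition and demi-closedness, and strong convergence assumes
that one mapping is semi-compact. The proof rests on one descent
inequality for the function $1+\|x-p\|^2$.

\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 46B20\\
{\it Key words}: implicit iteration with errors; asymptotically quasi
$I$-nonexpansive mapping; uniform convexity; common fixed point.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space and $K\subset X$ a nonempty closed
convex set. We write $F(T)$ for the fixed point set of a mapping
$T:K\to K$. Three classes of mappings occur in this paper.

\begin{definition}
Let $T,I:K\to K$.
\begin{itemize}
\item[(i)] $I$ is \emph{asymptotically quasi-nonexpansive} if there
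are numbers $\mu_n\ge1$ tending to $1$ such that
$\|I^nx-p\|\le\mu_n\|x-p\|$ whenever $x\in K$, $p\in F(I)$, $n\ge1$.
\item[(ii)] $T$ is \emph{asymptotically quasi $I$-nonexpansive} if
there are numbers $\lambda_n\ge1$ tending to $1$ such that
$\|T^nx-p\|\le\lambda_n\|I^nx-p\|$ whenever $x\in K$,
$p\in F(T)\cap F(I)$, $n\ge1$.
\item[(iii)] $T$ is \emph{uniformly Lipschitzian} if the powers
$T^n$, $n\ge1$, have a common Lipschitz constant.
\end{itemize}
\end{definition}

Asymptotic conditions of this kind go back to Goebel and Kirk
\cite{GK}, and iterations built from the powers $T^n$ were studied by
Schu \cite{Schu1,Schu2}. For finitely many nonexpansive mappings in a
Hilbert space, Xu and Ori \cite{XO} proposed an implicit process which
visits the mappings cyclically. Sun \cite{Sun} adapted it to
asymptotically quasi-nonexpansive mappings, and Fukhar-ud-din and Khan
\cite{FK} allowed error terms and unbounded domains.

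Mukhamedov and Saburov treated one pair $(T,I)$ in \cite{MS1}, and
$N$ pairs $(T_j,I_j)$ in \cite{MS}. To describe the process of
\cite{MS}, write each $n\ge1$ as $n=(k(n)-1)N+j(n)$ with
$1\le j(n)\le N$, and put
\[
S_n=T_{j(n)}^{k(n)},\qquad J_n=I_{j(n)}^{k(n)}.
\]
Starting from $x_0\in K$, one considers points $x_n,y_n\in K$ with
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x_n&=\alpha_nx_{n-1}+\beta_nS_ny_n+\gamma_nu_n,\\
y_n&=\widehat\alpha_nx_n+\widehat\beta_nJ_nx_n+\widehat\gamma_nv_n,
\end{aligned}
\right.\qquad n\ge1.
\end{equation}
Here $\{u_n\}$ and $\{v_n\}$ are bounded in $K$, and the three
coefficients in each line are nonnegative and add up to $1$. As in
\cite{MS}, sequences satisfying \eqref{scheme} are taken as given.

The purpose of this paper is to give a short proof of the main
results of \cite{MS}, namely Theorems 3.4 and 3.5 there. They follow
from Theorems \ref{weak} and \ref{strong} below, which hold for
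uniformly Lipschitzian mappings in a uniformly convex space under
conditions (C1)--(C3) of Section 3. The first theorem also assumes
the Opial condition and demi-closedness, and the second assumes
semi-compactness of one mapping.

The proof in \cite{MS} first shows that $\|x_n-p\|$ converges for
each common fixed point $p$, using a recursion lemma of Tan--Xu type
\cite{TX}. It then rewrites each line of \eqref{scheme} as a
combination of two points and applies Schu's lemma
\cite[Lemma 1.3]{Schu1} to each, identifying $\lim\|y_n-p\|$ in
between. (See \cite{BZ} for the history of that lemma.) Another known
method uses the uniform convexity of $\|\cdot\|^2$ on balls, due to
Z\u{a}linescu \cite{Z} and Xu \cite{Xu}. Chidume and Ofoedu
\cite[Theorem 11]{CO}, for example, apply it to an explicit scheme.
This method is the closest to ours. Its modulus depends on the ball,
so it too begins with a separate estimate that bounds the iterates.

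We estimate the process only once. We apply Jensen's inequality to
$V(x)=1+\|x-p\|^2$ and keep the exact gain at a midpoint, which
requires no prior bound on the iterates. Since $V\ge1$, additive
errors can be absorbed into multiplicative ones. The outcome is
inequality \eqref{descent}, which gives the convergence of
$\|x_n-p\|$ and controls both residuals of \eqref{scheme} at the same
time. Thus the preliminary estimate, the two quoted lemmas and the
limit of $\|y_n-p\|$ are not needed. We then remove the powers and
the cyclic index in one step, by a form of Schu's comparison of
consecutive powers \cite{Schu2}. The final passages to the limit are
the usual ones, the weak one being due to Opial \cite{Opial}. The only
results of Banach space theory that we quote are that uniformly convex
Banach spaces are reflexive, so that bounded sequences have weakly
convergent subsequences, and that closed convex sets are weakly closed.

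\section{Preliminaries}

The space $X$ is \emph{uniformly convex} if $\|a_n-b_n\|\to0$ for all
sequences in the closed unit ball with $\|(a_n+b_n)/2\|\to1$. It
satisfies the \emph{Opial condition} if
\[
\liminf_{n\to\infty}\|a_n-a\|<\liminf_{n\to\infty}\|a_n-b\|
\]
whenever $a_n\to a$ weakly and $b\ne a$.

We write $a_n\sim b_n$ when $\|a_n-b_n\|\to0$. This is an equivalence
relation on sequences. If the mappings $A_n$ have a common Lipschitz
constant, then $a_n\sim b_n$ implies $A_na_n\sim A_nb_n$.

\begin{definition}
Let $A:K\to K$, and let $E$ denote the identity mapping.
\begin{itemize}
\item[(i)] $E-A$ is \emph{demi-closed} (or \emph{semi-closed})
\emph{at zero} if $Aa=a$ whenever a sequence $\{a_n\}\subset K$ with
$Aa_n\sim a_n$ converges weakly to $a\in K$.
\item[(ii)] $A$ is \emph{semi-compact} if every bounded sequence
$\{a_n\}\subset K$ with $Aa_n\sim a_n$ has a subsequence converging
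in norm to a point of $K$.
\end{itemize}
\end{definition}

For a given $p\in X$ put
\begin{equation}\label{V}
V(x)=1+\|x-p\|^2,\qquad
\Delta(a,b)=V(a)+V(b)-2V\Bigl(\frac{a+b}2\Bigr).
\end{equation}
The function $V$ is convex, so $\Delta\ge0$. Both parts of the next
lemma are known. Part (i) is the usual reduction to midpoints
(compare \cite[Corollary 3.2]{Sip}), and part (ii) is a sequential
form of the result of \cite{Z}. We include the proofs.

\begin{lemma}\label{midpoint}
\begin{itemize}
\item[(i)] Let $\alpha,\beta,\gamma\ge0$, $\alpha+\beta+\gamma=1$ and
$0\le c\le\min\{\alpha,\beta\}$. Then, for all $a,b,u\in X$,
\[
V(\alpha a+\beta b+\gamma u)+c\,\Delta(a,b)
\le\alpha V(a)+\beta V(b)+\gamma V(u).
\]
\item[(ii)] If $X$ is uniformly convex, $\{a_n\}$ and $\{b_n\}$ are
bounded, and $\Delta(a_n,b_n)\to0$, then $a_n\sim b_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is Jensen's inequality for the points $a$, $b$, $(a+b)/2$,
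$u$ with the weights $\alpha-c$, $\beta-c$, $2c$, $\gamma$.

(ii) We may take $p=0$. If the claim fails, pass to a subsequence on
which $\|a_n-b_n\|\ge\eta>0$ and the norms of $a_n$, $b_n$,
$(a_n+b_n)/2$ have limits $r$, $s$, $t$. Then
$r^2+s^2=2t^2\le(r+s)^2/2$, which forces $r=s=t$. Also
$2r\ge\eta>0$. Dividing $a_n$ and $b_n$ by
$\max\{\|a_n\|,\|b_n\|\}$, we contradict uniform convexity.
\end{proof}

\section{Main results}

The following \emph{standing assumptions} are in force in this
section. The real Banach space $X$ is uniformly convex, and
$K\subset X$ is nonempty, closed and convex. For $1\le j\le N$ the
mappings $T_j,I_j:K\to K$ are uniformly Lipschitzian, $T_j$ is
asymptotically quasi $I_j$-nonexpansive with the sequence
$\{\lambda_n\}$, and $I_j$ is asymptotically quasi-nonexpansive with
the sequence $\{\mu_n\}$. The set
$F=\bigcap_{j=1}^N\bigl(F(T_j)\cap F(I_j)\bigr)$ is nonempty. The
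sequences $\{x_n\}$, $\{y_n\}$ satisfy \eqref{scheme}, and
\begin{itemize}
\item[(C1)] $0<\inf_n\beta_n\le\sup_n\beta_n<1$ and
$0<\inf_n\widehat\beta_n\le\sup_n\widehat\beta_n<1$;
\item[(C2)] $\sum_n(\lambda_n\mu_n-1)\beta_n<\infty$;
\item[(C3)] $\sum_n\gamma_n<\infty$ and $\sum_n\widehat\gamma_n<\infty$.
\end{itemize}

We begin with the descent inequality and its consequences.

\begin{lemma}\label{main}
Under the standing assumptions, $\lim_n\|x_n-p\|$ exists for every
$p\in F$, and
\[
x_{n-1}\sim S_ny_n,\qquad x_n\sim J_nx_n.
\]
\end{lemma}

\begin{proof}
Fix $p\in F$, define $V$ and $\Delta$ by \eqref{V}, and let $R$ be an
upper bound for all $V(u_n)$ and $V(v_n)$. Put
\[
q_n=(\lambda_{k(n)}\mu_{k(n)})^2\ge1,\qquad
c_n=\min\{\alpha_n,\beta_n,\widehat\alpha_n,\widehat\beta_n\}.
\]
For $x\in K$, both $V(S_nx)$ and $V(J_nx)$ are at most $q_nV(x)$.
Hence Lemma \ref{midpoint}(i), applied to \eqref{scheme}, gives
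\begin{align}
V(x_n)+c_n\Delta(x_{n-1},S_ny_n)
&\le(1-\beta_n)V(x_{n-1})+\beta_nq_nV(y_n)+R\gamma_n,\label{Vx}\\
V(y_n)+c_n\Delta(x_n,J_nx_n)
&\le q_nV(x_n)+R\widehat\gamma_n.\label{Vy}
\end{align}
Let $D_n=\Delta(x_{n-1},S_ny_n)+\Delta(x_n,J_nx_n)$. Multiply
\eqref{Vy} by $\beta_nq_n$ and add it to \eqref{Vx}. Since
$c_n\le\beta_n\le1$ and $V(x_n)\ge1$, we get
\[
V(x_n)+c_n^2D_n\le(1-\beta_n)V(x_{n-1})
+\bigl(\beta_nq_n^2+R\gamma_n+Rq_n\widehat\gamma_n\bigr)V(x_n).
\]
Moving the last term to the left and dividing by $1-\beta_n\in(0,1]$
yields
\begin{equation}\label{descent}
(1-\varepsilon_n)V(x_n)+c_n^2D_n\le V(x_{n-1}),
\end{equation}
where
\[
\varepsilon_n
=\frac{\beta_n(q_n^2-1)+R\gamma_n+Rq_n\widehat\gamma_n}{1-\beta_n}\ge0.
\]

By (C1) and (C2), $\sum_k(\lambda_k\mu_k-1)<\infty$. As $k(n)$ takes
each value $N$ times,
$\sum_n(q_n^2-1)=N\sum_k\bigl((\lambda_k\mu_k)^4-1\bigr)<\infty$.
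With (C1) and (C3) this shows that $\sum_n\varepsilon_n<\infty$. So,
for a large fixed $n_0$, the products
$P_n=\prod_{l=n_0}^n(1-\varepsilon_l)$ are positive and have a
positive limit. By \eqref{descent} the sequence $P_nV(x_n)$,
$n\ge n_0$, is nonincreasing. Therefore $V(x_n)$ converges, and so
does $\|x_n-p\|$.

Letting $n\to\infty$ in \eqref{descent}, we find $c_n^2D_n\to0$.
Conditions (C1) and (C3) give $\liminf_nc_n>0$, so $D_n\to0$. The
sequence $\{x_n\}$ is bounded, hence so is $\{y_n\}$ by \eqref{Vy},
and hence so are $\{S_ny_n\}$ and $\{J_nx_n\}$. Now Lemma
\ref{midpoint}(ii) applies to both terms of $D_n$.
\end{proof}

Next we pass from the powers $S_n$, $J_n$ to the mappings themselves.

\begin{proposition}\label{regular}
Under the standing assumptions, $Ax_n\sim x_n$ for each
$A\in\{T_1,\dots,T_N,I_1,\dots,I_N\}$.
\end{proposition}

\begin{proof}
By Lemma \ref{main} and (C3),
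\begin{align*}
x_n-x_{n-1}&=\beta_n(S_ny_n-x_{n-1})+\gamma_n(u_n-x_{n-1})\to0,\\
y_n-x_n&=\widehat\beta_n(J_nx_n-x_n)+\widehat\gamma_n(v_n-x_n)\to0.
\end{align*}
Since the $S_n$ have a common Lipschitz constant, it follows that
\begin{equation}\label{chain}
S_nx_n\sim S_ny_n\sim x_{n-1}\sim x_n\sim J_nx_n.
\end{equation}

Let $A=T_i$ or $A=I_i$. For each $n$ put $k=k(n)$ and $m=(k-1)N+i$.
The process uses $A^k$ at step $m$ and $A^{k+1}$ at step $m+N$.
Because $|m-n|<N$, relation \eqref{chain} gives, as $n\to\infty$,
\[
A^kx_m\sim x_m\sim x_n\sim x_{m+N}\sim A^{k+1}x_{m+N}.
\]
As $A$ is uniformly Lipschitzian, we conclude that
\[
Ax_n\sim A(A^kx_m)=A^{k+1}x_m\sim A^{k+1}x_{m+N}\sim x_n.\qedhere
\]
\end{proof}

We can now prove the weak convergence theorem.

\begin{theorem}\label{weak}
In addition to the standing assumptions, let $X$ satisfy the Opial
condition, and let $E-T_j$ and $E-I_j$ be demi-closed at zero for
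$1\le j\le N$. Then $\{x_n\}$ converges weakly to a point of $F$.
\end{theorem}

\begin{proof}
The sequence $\{x_n\}$ is bounded and $X$ is reflexive, so every
subsequence has a weakly convergent subsequence. Each limit obtained
in this way lies in the closed convex set $K$, and then in $F$ by
Proposition \ref{regular} and demi-closedness. Suppose that $p\ne p'$
are two such limits. By Lemma \ref{main}, both $\|x_n-p\|$ and
$\|x_n-p'\|$ converge. The Opial condition along the two subsequences
then gives
\[
\lim_n\|x_n-p\|<\lim_n\|x_n-p'\|<\lim_n\|x_n-p\|,
\]
which is impossible. So there is exactly one such limit, and $\{x_n\}$
converges weakly to it.
\end{proof}

The strong convergence theorem follows from the same two results.

\begin{theorem}\label{strong}
In addition to the standing assumptions, let one of the mappings
$T_1,\dots,T_N,I_1,\dots,I_N$ be semi-compact. Then $\{x_n\}$
converges in norm to a point of $F$.
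\end{theorem}

\begin{proof}
By Proposition \ref{regular} and semi-compactness, a subsequence of
the bounded sequence $\{x_n\}$ converges in norm to some $p\in K$. All
the mappings are continuous, so the same proposition gives $p\in F$.
By Lemma \ref{main} the limit of $\|x_n-p\|$ exists, and the
subsequence shows that it is $0$.
\end{proof}

\begin{remark}
Theorems 3.4 and 3.5 of \cite{MS} are Theorems \ref{weak} and
\ref{strong} with the further hypothesis
\[
\sup_n\beta_n<\bigl(\sup_n\lambda_n\bigr)^{-2}
\bigl(\sup_n\mu_n\bigr)^{-2}<1.
\]
Both are therefore proved in full, and this hypothesis can be relaxed
to $\sup_n\beta_n<1$.
\end{remark}

\begin{remark}
Inequality \eqref{descent} also gives a form of the criterion
\cite[Theorem 3.2]{MS}, which the main theorems do not use. Change
the standing assumptions by allowing any real Banach space $X$ and
replacing (C1), (C2) with
\begin{equation}\label{reindexed}
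\sup_n\beta_n<1,\qquad
\sum_n(\lambda_{k(n)}\mu_{k(n)}-1)\beta_n<\infty.
\end{equation}
Then $\{x_n\}$ converges in norm to a point of $F$ if and only if
$\liminf_n\operatorname{dist}(x_n,F)=0$.

Necessity is clear. For sufficiency, note that \eqref{descent} and
$\sum_n\varepsilon_n<\infty$ still hold, so $\{x_n\}$ is bounded.
Choose $n_i\to\infty$ and $p_i\in F$ with $\|x_{n_i}-p_i\|\to0$. The
$p_i$ are bounded, so one constant $R$, and hence one sequence
$\{\varepsilon_n\}$, serves for all of them. For large $i$, iterating
\eqref{descent} gives
\[
1+\sup_{n\ge n_i}\|x_n-p_i\|^2
\le\bigl(1+\|x_{n_i}-p_i\|^2\bigr)\prod_{l>n_i}(1-\varepsilon_l)^{-1},
\]
and the right side tends to $1$. Thus $\{x_n\}$ is a Cauchy sequence.
Its limit equals $\lim_ip_i$ and so belongs to the closed set $F$.

The series in \eqref{reindexed} is the one used in the proof of the
criterion in \cite{MS}, although the statement there has (C2). The two
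summability conditions are equivalent if $N=1$ or $\inf_n\beta_n>0$.
In the other cases we claim the criterion only under
\eqref{reindexed}. This distinction does not affect Theorems
\ref{weak} and \ref{strong}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BZ} R. I. Bo\c{t}, C. Z\u{a}linescu, On a variant of Schu's
lemma, arXiv:2406.16378.

\bibitem{CO} C. E. Chidume, E. U. Ofoedu, Corrigendum to the paper
``A new iteration process for approximation of common fixed points for
finite families of total asymptotically nonexpansive mappings'',
arXiv:1011.1522.

\bibitem{FK} H. Fukhar-ud-din, A. R. Khan, Convergence of implicit
iterates with errors for mappings with unbounded domain in Banach
spaces, \emph{Int. J. Math. Math. Sci.} \textbf{2005}, no. 10,
1643--1653.

\bibitem{GK} K. Goebel, W. A. Kirk, A fixed point theorem for
asymptotically nonexpansive mappings, \emph{Proc. Amer. Math. Soc.}
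\textbf{35} (1972), 171--174.

\bibitem{MS1} F. Mukhamedov, M. Saburov, Weak and strong convergence
of an implicit iteration process for an asymptotically
quasi-$I$-nonexpansive mapping in Banach space, \emph{Fixed Point
Theory Appl.} \textbf{2010}, Article ID 719631.

\bibitem{MS} F. Mukhamedov, M. Saburov, Weak and strong convergence of
an implicit iterative process with errors for a finite family of
asymptotically quasi $I$-nonexpansive mappings in Banach space,
arXiv:1010.3089.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of
successive approximations for nonexpansive mappings, \emph{Bull. Amer.
Math. Soc.} \textbf{73} (1967), 591--597.

\bibitem{Schu1} J. Schu, Weak and strong convergence to fixed points
of asymptotically nonexpansive mappings, \emph{Bull. Austral. Math.
Soc.} \textbf{43} (1991), 153--159.

\bibitem{Schu2} J. Schu, Iterative construction of fixed points of
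asymptotically nonexpansive mappings, \emph{J. Math. Anal. Appl.}
\textbf{158} (1991), 407--413.

\bibitem{Sip} A. Sipo\c{s}, On the uniform convexity of the squared
distance, arXiv:2503.03442.

\bibitem{Sun} Z.-H. Sun, Strong convergence of an implicit iteration
process for a finite family of asymptotically quasi-nonexpansive
mappings, \emph{J. Math. Anal. Appl.} \textbf{286} (2003), 351--358.

\bibitem{TX} K.-K. Tan, H.-K. Xu, Approximating fixed points of
nonexpansive mappings by the Ishikawa iteration process, \emph{J.
Math. Anal. Appl.} \textbf{178} (1993), 301--308.

\bibitem{Xu} H.-K. Xu, Inequalities in Banach spaces with
applications, \emph{Nonlinear Anal.} \textbf{16} (1991), 1127--1138.

\bibitem{XO} H.-K. Xu, R. G. Ori, An implicit iteration process for
nonexpansive mappings, \emph{Numer. Funct. Anal. Optim.} \textbf{22}
(2001), 767--773.

\bibitem{Z} C. Z\u{a}linescu, On uniformly convex functions, \emph{J.
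Math. Anal. Appl.} \textbf{95} (1983), 344--374.

\end{thebibliography}

\end{document}
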